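# The Cheapest Ticket Problem on a Zone Map: A SETH-Tight Bound for Through Journeys with Single Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many zone tariffs, a zone is charged only once, no matter how often a journey enters it. Finding a cheapest ticket is then NP-hard. Schöbel and Urban solve the problem in polynomial time if at most one zone is disconnected in the network. However, the zones of a real tariff are regions on a map, and a connected region may well contain a disconnected part of the network.

In this paper, we study what the map is worth when the network is drawn on it with $b$ crossings. We consider *through journeys*, which start and end on the border of the tariff area, and increasing prices with the no-stopover property. If all regions are connected, then $3^b$ minimum cut computations yield a cheapest ticket, however many zones are disconnected in the network. Our main result is that the base 3 is optimal: under the Strong Exponential Time Hypothesis (SETH), no algorithm has runtime $(3-\varepsilon)^b n^{O(1)}$ on inputs of size $n$. This holds even if the map is a regular honeycomb, the price is linear and the network has treewidth two. If all crossings lie on $k$ edges, the Exponential Time Hypothesis (ETH) excludes a runtime of $f(k)\,n^{o(k)}$.

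## 1 Introduction

A zone tariff is usually published as a map. The tariff area is divided into rings, districts or honeycomb cells, and the lines are drawn on top. Passengers pay for the number of different zones they visit, which is called *single counting*. Two lines may serve the same zone without meeting there. A zone can hence be connected on the map but disconnected in the network.

Schöbel and Urban [SU21] find a cheapest path with one shortest path computation if at most one zone is disconnected in the network, and they prove NP-hardness in general. We ask how far their positive result can be pushed with the help of the map. For journeys between two stations on the border of the tariff area, the answer depends on the places where lines pass over each other without an interchange. We measure these in two ways:

**Crossings:** the number $b$ of points at which two edges cross.

**Tunnels:** the number $k$ of edges that suffice to cover all crossings. One tunnel may pass under many lines.

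Each crossing can be resolved by distinguishing three cases. One might expect that this can be improved, since the rest of the instance is planar and planarity often reduces an exponent to its square root. We show that, under SETH, not even the base can be reduced. Table 1 summarizes the results.

| Setting (single counting, connected regions) | Result | Reference |
|---|---|---|
| through journey, $b$ crossings | $3^b$ minimum cuts | Theorem 5 |
| through journey, honeycomb, $b$ crossings | no $(3-\varepsilon)^b n^{O(1)}$ under SETH | Theorem 12 |
| through journey, honeycomb, $b$ crossings | no $2^{o(b)} n^{O(1)}$ under ETH | Theorem 12 |
| through journey, honeycomb, $k$ tunnels | no $f(k)\,n^{o(k)}$ under ETH | Theorem 13 |

*Table 1: Complexity of finding a path through the fewest zones.*

Minimizing the number of zones is a form of the minimum-color path problem [YVJ05]. Blanco et al. [BBH+16] study it for overflight charges, and Euler, Lindner and Borndörfer [ELB22] treat it within a general model of fares. Coudert et al. [CPRV16] identify tractable cases through the connectivity of the colors in the network. Connected regions in the plane appear in obstacle removal, where they may overlap [KLSS13, KLS+22]. Kumar, Lai and Arora [KLA07] reduce the case of a belt-shaped area to disjoint paths, and our algorithm for $b=0$ uses the same duality. Case distinctions at crossings are known from Max-Cut. There, a first bound of $3^b$ for 1-planar drawings [DKM18] was improved to $2^b$ [CDJ+19, KKMT19]. Hörsch and Marx [HM25] study Multicut in almost-planar graphs. We know of no earlier bound for zone tariffs in terms of crossings.

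Our lower bound uses three known ideas: the grouping of variables into blocks (see, e.g., [LMS18]), the decomposition of Monge matrices [BKR96], and the energy identity for discrete Cauchy–Riemann equations [Duf56, Mer01]. The main new step is to use this identity to distribute many numbers over a planar grid without spending crossings on their transport.

Section 2 introduces the model, and Section 3 presents the algorithm. The lower bounds are derived in Section 4. Section 5 lists what remains open.

## 2 Zone Tariffs on a Map

We follow the terminology of [SU21]. A *public transport network (PTN)* is a simple, connected, undirected graph whose nodes are partitioned into zones. For a path $W$, let $\bar z(W)$ be the number of different zones containing a node of $W$. Given a price function $P$, the standard ticket for $W$ costs $P(\bar z(W))$. For stations $x\ne y$, let $z^*$ be the minimum of $\bar z(W)$ over all $x$-$y$-paths. It is attained by a simple path.

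Passengers may also split a journey or pay for longer paths than they use. It is shown in [SU21, Section 4.4] that this saves nothing if $P$ is increasing and satisfies the no-stopover condition

$$P(j)\le P(i)+P(j-i+1)\qquad\text{for all } 1\le i\le j. \tag{1}$$

A cheapest ticket is then the standard ticket of a path with $z^*$ zones. In particular, its price is $z^*$ for the linear price function $P(j)=j$.

**Definition 1.** A *zone map* is a subdivision of a simple polygon $\Omega$, the *tariff area*, into polygonal *regions* whose interiors are connected and pairwise disjoint. It is a *honeycomb* if the regions are cells of a regular hexagonal tiling. A PTN is *drawn on the map* if its nodes are distinct points and its edges are simple polygonal arcs in $\Omega$ such that:

- every node lies in exactly one region, and two nodes share a zone if and only if they share a region;
- every edge meets only the regions of its end nodes and contains no other node;
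- apart from common end nodes, edges meet only in finitely many proper *crossings*, each involving two edges.

The condition on the regions met by an edge is the convention of [SU21]: a virtual node is inserted where an edge passes through a zone without stopping. The input is the overlay of the map and the drawing, given as a plane graph. We denote its size by $n$ and the number of crossings by $b$. The drawing *has $k$ tunnels* if some set of at most $k$ edges contains all crossings.

**Definition 2.** The pair $x,y$ is a *through journey* if both stations lie on the boundary of $\Omega$.

After a small perturbation, we may assume that no other point of the drawing lies on this boundary.

**Example 3.** Place stations $s_0,s_1,s_2,s_3$ on a horizontal line, joined by the straight edges $e_i=\{s_{i-1},s_i\}$. Add the edges $\{s_0,s_2\}$ and $\{s_1,s_3\}$ below the line, so that they cross once. There are four simple $s_0$-$s_3$-paths. One of them uses all of $e_1,e_2,e_3$. The others are

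$$(s_0,s_1,s_3),\qquad (s_0,s_2,s_1,s_3),\qquad (s_0,s_2,s_3),$$

and each uses exactly one of these edges. Thus one crossing provides a choice among three edges which can all be reached from above.

## 3 An Algorithm for Through Journeys

Let $x,y$ be a through journey. The *faces* are the connected components of $\Omega$ after removing the drawing of the PTN. The two boundary arcs between $x$ and $y$ lie in different faces $F_0$ and $F_1$.

A coloring of the faces with 0 and 1 is *admissible* if $F_0$ has color 0, $F_1$ has color 1, and the four colors around every crossing have an even sum. A region is *mixed* if its interior meets faces of both colors.

**Lemma 4.** *For a through journey, $z^*$ is the minimum number of mixed regions in an admissible coloring.*

*Proof.* Consider an admissible coloring. Cut the edges at the crossings, and mark each piece that has different colors on its two sides. By the parity condition, two opposite pieces at a crossing are both marked or both unmarked. Hence the marked pieces form a set $J$ of whole edges. The color changes an odd number of times around $x$ and $y$, and an even number of times around every other node. Therefore $J$ contains an $x$-$y$-path. Every node of this path is incident with a marked piece, so its region is mixed.

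Conversely, let $W$ be a simple $x$-$y$-path. Close its drawing with the boundary arc in $F_1$, and color the faces by the winding number of this closed curve modulo 2. Inside $\Omega$, the color changes exactly across the edges of $W$, so the coloring is admissible. If a region contains no node of $W$, its interior is disjoint from the closed curve. Since this interior is connected, the region is not mixed. ∎

Four bits have an even sum if and only if they can be divided into two pairs of equal bits. There are three ways to form the pairs. This leads to Algorithm 1, which counts mixed regions by Lawler's construction for hypergraph cuts [Law73].

> **Algorithm 1.** Through journey: finding a path with the fewest zones.
>
> **Input:** PTN drawn on a zone map, through journey $x,y$
>
> **Output:** $x$-$y$-path $W$
>
> 1. Create a node for every face. For every region $Z$, create an arc $(Z^-,Z^+)$ of capacity 1. For every face $F$ meeting the interior of $Z$, add arcs $(F,Z^-)$ and $(Z^+,F)$ of infinite capacity.
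> 2. For each of the $3^b$ ways to pair the faces at the crossings, join paired faces by infinite arcs in both directions and compute a minimum $F_1$-$F_0$-cut.
> 3. Take the smallest of these cuts. Give color 1 to the faces on its source side and color 0 to the others.
> 4. Return an $x$-$y$-path consisting of edges that separate the two colors.

**Theorem 5.** *For a through journey on a zone map, Algorithm 1 finds a path with $z^*$ zones by $3^b$ minimum cut computations in networks of size $O(n)$. If $P$ is increasing and satisfies (1), it yields a cheapest ticket.*

*Proof.* Fix the pairs. A coloring extends to a finite cut if and only if $F_0$ and $F_1$ have their prescribed colors and paired faces have equal colors. For a mixed region, $Z^-$ must be on the source side and $Z^+$ on the sink side. For any other region, both can be placed on the same side. Thus the best extension has capacity equal to the number of mixed regions. Over all choices of pairs, we obtain exactly the admissible colorings. The claim follows from Lemma 4 and its proof. ∎

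Interior stations can be handled at an additional cost.

**Corollary 6.** *Let $x,y$ be arbitrary stations. Suppose that the input includes curves in general position from $x$ and $y$ to the boundary of $\Omega$ which together meet $s$ regions and add $t$ crossings. Then a path with $z^*$ zones can be found in time $2^s3^{b+t}n^{O(1)}$.*

*Proof.* Add the curves as dead-end lines, and let $S$ be the set of regions they meet. For each $S'\subseteq S$, delete the original nodes in the regions of $S\setminus S'$. If $x$ and $y$ survive in one component, apply Algorithm 1 to the two new boundary stations. This gives an $x$-$y$-path that avoids $S\setminus S'$ and has the fewest zones outside $S$. It is optimal when $S'$ consists of the regions of $S$ visited by an optimal path. We return the best path found. ∎

## 4 Lower Bounds

Let $d$-SAT be the satisfiability problem for formulas with $\nu$ variables and at most $d$ literals per clause. We use two standard hypotheses, see [IP01].

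- **ETH:** There is an $s>0$ such that 3-SAT cannot be solved in time $O(2^{s\nu})$.
- **SETH:** For every $\delta>0$, there is a $d$ such that $d$-SAT cannot be solved in time $O(2^{(1-\delta)\nu})$.

We will encode a formula with $\nu\log_3 2+O(1)$ crossings. These are just enough to select an assignment. All clauses must therefore be checked without further crossings.

### 4.1 Monge Systems

A function $c$ on a product of two totally ordered sets is *Monge* if

$$c(i,j)+c(i',j')\le c(i,j')+c(i',j)\qquad\text{for all } i<i',\ j<j'.$$

For example, $-ij$ and $(i-j)^2$ are Monge. We number the elements of a finite ordered set by their *ranks* $0,1,2,\dots$.

**Definition 7.** A *Monge system* consists of variables with finite, totally ordered domains, arbitrary integer costs on single variables (*unary costs*), and integer Monge costs on some pairs of variables. It may have side constraints of two kinds:

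- A *switch* requires that exactly one of three variables with domain $\{0,1\}$ equals 1.
- A *reversal of size $N$* concerns two variables with domains of size $N$. It requires that the ranks of their values add up to $N-1$.

The system is *solvable* if some assignment satisfies the side constraints and has total cost at most 0.

The *graph* of a system has a node for each variable and each side constraint. Its edges join the pairs carrying a Monge cost, and they join each side constraint to its variables. The system is *planar* if this graph is planar. Its *size* $\sigma$ is the maximum of the number of nodes, the domain sizes and the absolute values of the costs.

When we add penalties to a system, $\Gamma$ denotes one plus the sum of the maximum absolute values of its existing cost functions. An assignment that pays a penalty of at least $\Gamma$ has positive total cost.

**Lemma 8.** *From a planar Monge system of size $\sigma$, one can construct in time $\sigma^{O(1)}$ a through journey on a honeycomb and an integer $K$ such that the system is solvable if and only if $z^*\le K$. Each switch causes one crossing, the crossings caused by each reversal lie on a single edge, and there are no other crossings. The PTN has treewidth at most two.*

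*Proof.* We identify values with their ranks and proceed in four steps.

*Step 1: Placing the variables on a line.* Compute a plane straight-line drawing of the graph [FPP90], and perturb it so that the nodes have different heights. Draw a simple curve along the horizontal lines through the nodes, alternating its direction and turning outside the drawing. It meets each edge at most $\sigma$ times. Straighten this curve to a horizontal line, the *spine*. Each edge becomes a sequence of arcs above and below the spine, and no two arcs cross.

If an edge reaches a side constraint from below, let it cross the spine just left of that node and arrive from above. Then split each side constraint node into consecutive points of the spine, one for each incident edge.

For every edge, choose an end that is a variable, and place a copy of this variable on each new spine point of the edge. Tie the variable and its successive copies together by the penalty $\Gamma(i-j)^2$. An original Monge cost is placed on the last arc of its edge. A side constraint is imposed on the consecutive copies that replace its node. Solvability is unchanged. Each variable of a side constraint now has exactly one arc, and this arc lies above the spine.

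*Step 2: Decomposing the costs.* We write $[\,\cdot\,]$ for the indicator of a condition. For a Monge cost $c$ and ranks $\alpha,\beta\ge1$, let

$$w_{\alpha\beta}=c(\alpha-1,\beta)+c(\alpha,\beta-1)-c(\alpha-1,\beta-1)-c(\alpha,\beta)\ge0.$$

Summation gives

$$c(i,j)=c(i,0)+c(0,j)-c(0,0)-\sum_{\alpha,\beta}w_{\alpha\beta}\,[i\ge\alpha\text{ and }j\ge\beta].$$

Up to unary costs, $c$ is therefore equal to each of the sums

$$\sum_{\alpha,\beta}w_{\alpha\beta}\,[i\ge\alpha\text{ or }j\ge\beta]
\qquad\text{and}\qquad
\sum_{\alpha,\beta}w_{\alpha\beta}\,[i<\alpha\text{ or }j<\beta].$$

We use the first sum for arcs above the spine and the second for arcs below it.

*Step 3: Tracks and strips.* The PTN is a series of modules along the spine. A variable outside all side constraints becomes a *bundle*: parallel tracks between two stations, one for each rank, ordered from bottom to top. A switch becomes the network of Example 3, where using only $e_i$ means that its $i$-th variable equals 1. A reversal of size $N$ between $U$ and its right neighbor $U'$ becomes one bundle, in which track $i$ means $U=i$ and $U'=N-1-i$.

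For each term in Step 2, draw $w_{\alpha\beta}$ thin strips along the corresponding arc. Each end of a strip crosses exactly those tracks that make the condition on the respective variable true:

- At an ordinary bundle, an end for $i\ge\alpha$ descends across the tracks of rank at least $\alpha$. An end for $i<\alpha$ rises across the tracks of rank less than $\alpha$. Descending and rising ends use separate sections of the bundle.
- At a switch, an end descends across $e_i$ and stops immediately below it.
- At a reversal, the ends for $U$ descend into the left part of the bundle. The ends for $U'$ pass around the right station and rise into the right part. This is correct because $U'\ge\alpha$ means $i\le N-1-\alpha$. The connection to the next module runs back above the top track, passes through the bundle between the two groups of ends, and continues below the strips, see Figure 1.

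```
   strip for U       strip for U'
        #                 #
        #   +---------+   #
   +----#---|------+  |   #
 --+----#---|---#--+--+   #   +--
   +--------|---#--+      #   |
            |   ###########   |
            +-----------------+
```
*Figure 1: A reversal of size 3. The vertical track through the bundle is the tunnel.*

The ends are placed side by side in the order in which their strips arrive. Hence the strips are pairwise disjoint.

Every feasible state of a module has its own track, where we take $e_i$ in the case of a switch. Add up the unary costs of each state, and shift them by one constant per module so that they become nonnegative. Place that many short strips across the track of the state.

A feasible assignment now corresponds to a simple path. The number of strips crossed by this path is the cost of the assignment plus a known constant $K_0$. Any other simple path uses all of $e_1,e_2,e_3$ in some switch, and using only $e_1$ instead adds no strip. Thus the system is solvable if and only if some simple path crosses at most $K_0$ strips.

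*Step 4: Passing to a honeycomb.* The picture has a polygonal drawing of polynomial size in which the strips have width 1 and each contains a unit square. Let $L=\sigma^{O(1)}$ bound its diameter, the number and total length of its segments, and the number of passages of a track through a strip. Superimpose a hexagonal tiling with cells of diameter $1/m$, where $m$ is a sufficiently large constant multiple of $L^2$.

A cell has area less than $0.65/m^2$. In every strip, we can therefore choose a simple curve from one long side to the other which visits, row by row, exactly $m^2$ cells inside the strip and meets only $O(m)$ further cells. Reroute each track crossing the strip as follows. It runs along one long side to the curve, follows the curve, and returns along the other long side to its old exit point. The tracks cross the strip in a linear order, so these detours can be drawn side by side without crossings.

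A simple path that crossed $j$ strips now meets at least $jm^2$ and at most $jm^2+O(L^2m)$ cells. By the choice of $m$, the error term is less than $m^2$. We may hence take $K=(K_0+1)m^2-1$.

Let $\Omega$ be a parallelogram-shaped block of cells of diameter $O(L)$ containing the picture, and extend the first and last tracks to its boundary. Pinch each reversal bundle so that all its crossings lie in one cell. These changes stay within the error term. Put the drawing in general position, and place a node on every maximal part of a track inside a cell, keeping the crossings of each tunnel on one edge. This gives a drawing as in Definition 1.

Every block of the PTN is an edge, a subdivided bundle or a subdivision of the graph in Example 3. Its treewidth is thus at most two. ∎

### 4.2 Replacing Reversals by Switches

The module in Figure 1 has $N$ crossings. We can reduce this number to $\log_3N$ by reversing one ternary digit at a time.

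**Lemma 9.** *In a planar Monge system of size $\sigma$, all reversals of size $3^t$, $t\ge1$, can be replaced by $t$ switches each. The resulting system is planar, is constructed in time $\sigma^{O(1)}$, has size $\sigma^{O(1)}$, and is solvable if and only if the original system is.*

*Proof.* For a rank $a$ with ternary digits $a_0,\dots,a_{t-1}$ and for $0\le j\le t$, let

$$\tau_j(a)=\sum_{i<j}(6-2a_i)\,9^i+\sum_{i\ge j}a_i\,9^i .$$

Let $T_j$ be a variable whose domain consists of the $3^t$ numbers $\tau_j(a)$ in their natural order. We identify $T_0$ and $T_t$ with the two variables of the reversal, preserving ranks. The map $\tau_0$ is increasing. The map $\tau_t$ is a constant minus $2\tau_0$ and hence decreasing. So the reversal holds if and only if $T_0=\tau_0(a)$ and $T_t=\tau_t(a)$ for the same $a$.

For $0\le j<t$, introduce a switch $(A_j,B_j,C_j)$. Put $g_j=B_j+2C_j\in\{0,1,2\}$, and add the penalty

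$$\Gamma\,(T_{j+1}-T_j-3\cdot9^jg_j)^2. \tag{2}$$

Suppose that $T_j=\tau_j(a)$. Adding $3\cdot 9^jg_j$ changes only digit $j$ in base 9, which becomes $a_j+3g_j\le8$. In the domain of $T_{j+1}$, this digit is 6, 4 or 2. Among these, only $6-2a_j$ is congruent to $a_j$ modulo 3. Therefore (2) vanishes if and only if $g_j=2-a_j$ and $T_{j+1}=\tau_{j+1}(a)$. By induction, all penalties can be avoided exactly if the reversal holds.

When the switch is satisfied, we have $g_j=2-2A_j-B_j$ and $g_j^2=B_j+4C_j$. Up to unary costs, the square in (2) then equals

$$-2T_jT_{j+1}-6\cdot9^j\bigl(T_j(2A_j+B_j)+T_{j+1}(B_j+2C_j)\bigr).$$

This is a sum of Monge costs. Its graph is the cycle through $T_j$, $A_j$, the switch, $C_j$ and $T_{j+1}$, with $B_j$ inside and joined to $T_j$, $T_{j+1}$ and the switch. A series of these graphs can replace the reversal in a plane drawing. All numbers are polynomial in $\sigma$ because $3^t\le\sigma$. ∎

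### 4.3 Checking a Formula in a Planar Grid

We want to make $k$ numbers available at many places. A linear equation can be enforced by a squared penalty. However, a square with three or more terms always contains a product with a positive coefficient, which is not Monge. We therefore use equations whose unwanted products cancel when all squares are added.

Fix positive integers $k$ and $R$. Let $D$ be the invertible $k\times k$ matrix with $(Dv)_i=v_{i-1}-v_i$, where $v_0=0$. Let $D_r=D$ if $R-r$ is even, and $D_r=D^{\mathsf T}$ otherwise. For an array $v$ with rows $v^1,\dots,v^{R+1}\in\mathbb R^k$, set $v^0=0$ and define

$$Q(v)=\sum_{r=1}^{R}\bigl\|v^{r+1}-v^{r-1}-D_rv^r\bigr\|^2 .$$

The condition $Q(v)=0$ is a system of discrete Cauchy–Riemann equations between the even and the odd rows.

**Lemma 10.** *We have*

$$Q(v)=\sum_{r=1}^{R}\Bigl(\|v^{r+1}-v^{r-1}\|^2+\|D_rv^r\|^2\Bigr)-2\sum_{i=2}^{k}v^{R+1}_iv^R_{i-1}+2\sum_{i=1}^{k}v^{R+1}_iv^R_i. \tag{3}$$

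*Moreover, there are invertible rational matrices $M_1,\dots,M_R$ such that $Q(v)=0$ if and only if $v^r=M_rv^{R+1}$ for all $1\le r\le R$.*

*Proof.* Since $D_r^{\mathsf T}=D_{r-1}$, we have $\langle v^{r-1},D_rv^r\rangle=\langle v^r,D_{r-1}v^{r-1}\rangle$. The mixed terms thus telescope. For $1\le s\le R$, we obtain

$$\sum_{r=1}^{s}\|v^{r+1}-v^{r-1}-D_rv^r\|^2=\sum_{r=1}^{s}\Bigl(\|v^{r+1}-v^{r-1}\|^2+\|D_rv^r\|^2\Bigr)-2\langle v^{s+1},D_sv^s\rangle. \tag{4}$$

The case $s=R$ is (3).

The condition $Q(v)=0$ is the recurrence $v^{r+1}=v^{r-1}+D_rv^r$. It expresses each row as an integer linear function of the freely chosen row $v^1$. If $v^{s+1}=0$, then (4) gives $D_1v^1=0$ and hence $v^1=0$. So each of these linear functions is invertible, and the second claim follows. ∎

Thus every row of a solution determines all $k$ numbers in the last row. Nevertheless, only $k$ products of distinct entries in (3) have a positive coefficient, however large $R$ is. We spend one reversal on each of them and let each row check one group of clauses.

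**Lemma 11.** *There is an absolute constant $c\ge1$ with the following property. Fix integers $k\ge d\ge1$. Given a $d$-SAT formula with $\nu\ge 1$ variables and without repeated clauses, let $N$ be the smallest power of 3 with $N\ge2^{\lceil\nu/k\rceil}$. In time $O(N^{cd})$, one can construct a planar Monge system of size $O(N^{cd})$ which is solvable if and only if the formula is satisfiable. It has $k$ reversals of size $N$ and no switches. The hidden constants depend only on $d$ and $k$.*

*Proof.* Split the variables of the formula into $k$ blocks of size at most $\lceil\nu/k\rceil$. Let the numbers $0,\dots,N-1$ encode the assignments of a block, each at least once. A vector $\xi\in\{0,\dots,N-1\}^k$ then encodes a full assignment.

Let $I_1,\dots,I_R$ be the $R=\binom kd$ sets of $d$ blocks. Let $\ell_r(\xi)$ be the number whose digits in base $N$ are the $\xi_i$ with $i\in I_r$. This is a linear function of $\xi$. Let $G_r\subseteq\{0,\dots,N^d-1\}$ consist of the values that satisfy all clauses whose variables lie in these blocks. Every clause is covered by some $I_r$. Hence $\xi$ is satisfying if and only if $\ell_r(\xi)\in G_r$ for all $r$.

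Let $\gamma$ be a positive common denominator of the entries of all $M_r$ and $M_r^{-1}$. Let $v(\xi)$ be the solution of $Q(v)=0$ with last row $\gamma\xi$. This array is integral, and $\gamma^2\xi=\gamma M_r^{-1}v^r(\xi)$. Therefore there are integers $\mu_{ri}$, independent of $\xi$, with

$$\gamma^2\ell_r(\xi)=\sum_{i=1}^k\mu_{ri}\,v^r_i(\xi). \tag{5}$$

Since $\gamma$ and the matrices depend only on $d$ and $k$, there is an integer $Y=O(N^d)$ that bounds the absolute values of all $\mu_{ri}$, all $v^r_i(\xi)$ and all partial sums in (5).

*Variables.* All domains consist of pairs of integers in lexicographic order. For $1\le i\le k$, we introduce:

- $X_{ri}=(v^r_i,u^r_i)\in\{-Y,\dots,Y\}^2$ for $1\le r\le R$;
- $X_{R+1,i}=(v^{R+1}_i,u^{R+1}_i)\in\{(\gamma j,0):0\le j<N\}$;
- $\bar X_i\in\{(-\gamma j,0):0\le j<N\}$.

A reversal between the last two variables enforces $\bar X_i=-X_{R+1,i}$.

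*Costs.* The second coordinates will hold the partial sums in (5). With $u^r_0=0$ and $\Lambda=9Y$, let

$$H(v,u)=\sum_{r=1}^R\Bigl([u^r_k\notin\gamma^2G_r]+\sum_{i=1}^k\bigl(u^r_i-u^r_{i-1}-\mu_{ri}v^r_i\bigr)^2\Bigr),$$

and take as total cost

$$\Phi(v,u)=Q(\Lambda v+u)-Q(u)+H(v,u).$$

*Correctness.* The form $Q$ is a sum of squares of linear forms $\lambda$. Each has at most four nonzero coefficients, all equal to $\pm1$. Such a form contributes

$$\Lambda\,\lambda(v)\,\bigl(\Lambda\,\lambda(v)+2\lambda(u)\bigr)$$

to $\Phi$. This is zero if $\lambda(v)=0$. Otherwise it is positive, because $\lambda(v)$ is an integer and $|2\lambda(u)|\le8Y<\Lambda$. Thus $\Phi\ge0$, with equality exactly if $Q(v)=0$ and $H(v,u)=0$.

The first condition means that $v=v(\xi)$ for some $\xi$. The second then says that the $u^r_i$ are the partial sums in (5) and that $\ell_r(\xi)\in G_r$ for all $r$. All these values lie in the domains. So the system is solvable if and only if the formula is satisfiable.

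*Monge property.* Expand $\Phi$ by means of (3). Each product of two distinct entries with coefficient $-2$ yields a cost $-2B(X,X')$ on the corresponding variables, where

$$B\bigl((v,u),(v',u')\bigr)=\Lambda^2vv'+\Lambda vu'+\Lambda uv'+\theta\,(uu'-\mu uv').$$

The last term comes from $H$. We have $\theta=1$ and $\mu=\mu_{ri}$ for the pair $(X_{r,i-1},X_{ri})$ with $r\le R$, and $\theta=0$ for all other pairs. Each of the $k$ products with coefficient $+2$ yields

$$2B(X_{R+1,i},X_{Ri})=-2B(\bar X_i,X_{Ri})$$

with $\theta=0$, and we use the expression on the right. All remaining terms of $\Phi$ are unary.

Since $B$ is bilinear, $-2B$ is Monge if $B$ is nonnegative on all lexicographically positive differences $(v,u)$ and $(v',u')$ of domain elements. These satisfy $|u|,|u'|\le2Y$, and we have $|\mu|\le Y$. We distinguish four cases.

- If $v=v'=0$, then $u,u'>0$ and $B=\theta uu'\ge0$.
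- If $v>0=v'$, then $u'>0$ and $B=u'(\Lambda v+\theta u)>0$.
- If $v=0<v'$, then $u>0$ and $B=u\bigl((\Lambda-\theta\mu)v'+\theta u'\bigr)>0$.
- If $v,v'>0$, then $B\ge(81-18-20-4)\,Y^2vv'>0$.

*Planarity and size.* Arrange the rows from top to bottom in the order

$$\dots,\ R-3,\ R-1,\ R+1,\ R,\ R-2,\ R-4,\ \dots$$

with $X_{ri}$ in column $i$. The terms $\|D_rv^r\|^2$ and $H$ join horizontal neighbors. The terms $\|v^{r+1}-v^{r-1}\|^2$ join vertical neighbors. Between the rows $R+1$ and $R$, column $i$ contains the path through the reversal and $\bar X_i$. The remaining products in (3) add one diagonal to each square between these two rows. Hence the graph is planar.

The number of variables depends only on $d$ and $k$. The domains have size $O(Y^2)$, and the costs are $O(Y^4)$. The formula has $O(\nu^d)=O(N^d)$ clauses, so the sets $G_r$ and all cost tables can be listed in time $O(N^{cd})$ for an absolute constant $c$. ∎

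### 4.4 Crossings and Tunnels

We now combine the constructions. In both theorems, the instances are through journeys on a honeycomb, the PTN has treewidth at most two, and $P(j)=j$.

**Theorem 12.** *Under SETH, there is no $\varepsilon\in(0,2)$ such that cheapest tickets for these instances can be computed in time $(3-\varepsilon)^bn^{O(1)}$. Under ETH, they cannot be computed in time $2^{o(b)}n^{O(1)}$.*

*Proof.* Fix $k\ge d$, and apply Lemmas 11, 9 and 8, in this order, to a $d$-SAT formula. The price of a cheapest ticket in the resulting instance decides satisfiability. We have $N\le6\cdot2^{\nu/k}$ and $b=k\log_3N$. Hence

$$3^b=N^k\le6^k\,2^\nu\qquad\text{and}\qquad n=O\bigl(2^{c'd\nu/k}\bigr) \tag{6}$$

for an absolute constant $c'$. The bound on $n$ also holds for the time of the construction.

Assume that an algorithm has runtime $O((3-\varepsilon)^bn^q)$ with $q\ge1$. Write $3-\varepsilon=3^{1-\delta}$ with $0<\delta<1$. Given $d$, choose $k\ge\max\{d,\,2c'dq/\delta\}$. By (6), we solve $d$-SAT in time

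$$O\bigl(2^{(1-\delta)\nu}\cdot2^{\delta\nu/2}\bigr)=O\bigl(2^{(1-\delta/2)\nu}\bigr).$$

Since $\delta$ does not depend on $d$, this contradicts SETH.

A runtime of $2^{o(b)}n^q$ would solve 3-SAT in time $2^{o(\nu)+3c'q\nu/k}$ for every fixed $k\ge3$. This contradicts ETH. ∎

Together with Theorem 5, this shows that 3 is the optimal base for through journeys under SETH. The next result shows that crossings cannot be replaced by tunnels in Theorem 5, even with a much larger function of the parameter.

**Theorem 13.** *Under ETH, there is an $\eta>0$ such that for every fixed $k\ge1/\eta$, cheapest tickets for these instances with $k$ tunnels cannot be computed in time $O(n^{\eta k})$. In particular, no algorithm has runtime $f(k)\,n^{o(k)}$ for any function $f$.*

*Proof.* Apply Lemma 11 with $d=3$ and then Lemma 8, keeping the reversals. The instance has $k$ tunnels. Its size and the time to construct it are $O(2^{c''\nu/k})$ for an absolute constant $c''$. Let $s$ be the constant from ETH, and put $\eta=\min\{1/3,\,s/c''\}$. For $k\ge1/\eta$, an algorithm with runtime $O(n^{\eta k})$ would solve 3-SAT in time $O(2^{c''\eta\nu})=O(2^{s\nu})$. ∎

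## 5 Conclusion

For through journeys on a zone map, any number of zones may be disconnected in the network as long as the drawing has few crossings. Each crossing costs a factor of three, and under SETH this cannot be improved in a bound of the form $C^bn^{O(1)}$. The networks in our reduction are planar as abstract graphs. Their difficulty comes from the way they lie on the map.

The lower bounds also apply to the problem with arbitrary pairs of stations, but the algorithm matches them only for through journeys. We do not know whether journeys between interior stations can be handled in polynomial time, even for $b=0$. We also leave open whether a fixed number of tunnels allows a polynomial algorithm.

Finally, the instances in Theorem 12 have size exponential in a small fraction of $b$, and many tracks share one cell. The theorem therefore does not exclude a runtime such as $n^{O(\sqrt b)}$, or a smaller base when every zone has only a few components. The latter case is of particular interest for real networks.
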